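# THE ORDER OF CONVERGENCE OF VARIABLE METRIC METHODS BASED ON FILTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mitter and Toldalagi derived a variable metric method from a set-membership filter. They announced local linear and superlinear convergence when the Hessian is Lipschitz and is nonsingular at the solution. Under the same hypotheses we prove that the method has R-order at least the root $t>1$ of $t^n=t^{n-1}+\frac12$ in $n$ variables, with no independence assumption on the steps. This is the exact worst-case order for $n=2$, and is within $O(1/n)$ of it in general. Changing one exponent in the filter raises the order to the root of $t^{n+1}=t^n+1$. The original method keeps an order above one for Hessians with any Hölder exponent above $\frac12$, and for $n\ge2$ it can break down below $\frac12$. We also answer a question they left open. With full steps, the variant whose estimates are symmetrized and corrected to satisfy the secant equation converges locally. Its R-order exceeds one if the Hessian at the solution is positive definite.

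## 1. INTRODUCTION

Our aim is to find how fast the filtering method of MITTER-TOLDALAGI [10] converges, and how much smoothness it needs. Their main result, Theorem 5.3, gives local linear convergence, and they add that the convergence is superlinear. We prove that the error decays doubly exponentially. The order is $1+(\log n-\log\log n+O(1))/n$, with one gradient and $O(n^2)$ operations per step, and the region of convergence does not depend on $n$.

The classical benchmark is the root $\tau_n>1$ of $t^{n+1}=t^n+1$. The multipoint secant method attains it if its points stay in general position (ORTEGA-RHEINBOLDT [11]), and stabilized versions enforce such a condition by discarding or replacing points [1], [3]. GRIEWANK-SCHLENKRICH-WALTHER [6] attain $\tau_n$ without an independence assumption, using products with the Jacobian and its transpose. KUMADA-MARUMO-TAKEDA [7] attain $\tau_{n-1}$ using exact eigenvectors computed from the Hessian. For methods which use only gradient differences and neither assume nor enforce independence, the best orders known to us are $2^{1/(2n)}$ for Broyden's method (GAY [2]) and $2^{1/(n+1)}$ for a variant of Anderson acceleration (see [7, Section 2]). Our bound for the unchanged filter exceeds both for every $n$, and its logarithm is larger by a factor of order $\log n$. For $n=10$ it is $1.146$, against $1.035$ and $1.065$.

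Apart from [10], the closest work is the thesis of THOMAS [12]. He proved local Q-superlinear convergence for related estimators, but his R-order estimate assumes uniformly independent steps. Our Lemma 3.2 is a bounded deterioration estimate of the kind found in [10] and [12]. Following the determinant of a covariance matrix is a standard device in least squares theory (LAI-WEI [8]). The main new ingredients are the sharper error bound of Lemma 3.3, the potential in Lemma 4.1, and the estimate (5.3), which shows why symmetrization does not destroy superlinear convergence. All results are local.

## 2. THE FILTER AND THE ALGORITHM

Let $D\subset\mathbb R^n$ be open and convex, and let $g:D\to\mathbb R^n$ be continuously differentiable, with derivative $G$. Suppose that $x^*\in D$, $g(x^*)=0$, $G_*=G(x^*)$ is nonsingular, and for some $\nu\in(0,1]$

$$\|G(x)-G_*\|\le L\|x-x^*\|^\nu,\qquad x\in D. \tag{2.1}$$

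Norms are Euclidean or spectral. The hypotheses of [10] imply (2.1) with $\nu=1$. In minimization $g=\nabla f$, but Sections 3 and 4 do not use this.

Given points $x_k$, write

$$g_k=g(x_k),\quad s_k=x_{k+1}-x_k,\quad z_k=g_{k+1}-g_k,\quad u_k=s_k/\|s_k\|,\quad e_k=\|x_k-x^*\|.$$

Fix $\kappa>0$ and $c\in[\frac13,\frac12]$. Put $w_k=\|s_k\|^\kappa$ and $\mu_k=u_k^TP_ku_k$. Starting from $\hat G_0$ and $P_0=\sigma^2I$, the filter is

$$K_k=\frac{(P_k+\frac12w_kI)u_k}{\mu_k+cw_k},\qquad \hat G_{k+1}=\hat G_k+\frac{(z_k-\hat G_ks_k)K_k^T}{\|s_k\|}, \tag{2.2}$$

$$Q_k=P_k+w_kI-(\mu_k+cw_k)K_kK_k^T,\qquad P_{k+1}=(1+\|s_k\|)Q_k. \tag{2.3}$$

The algorithm is

$$x_{k+1}=x_k-\hat G_k^{-1}g_k. \tag{2.4}$$

The method of [10] is the case $\kappa=1$, with their factor $L^2$ absorbed into $P_k$. Their denominators are printed with $c=\frac12$ in (2.20)-(2.21) and with $c=\frac13$ in the formulas for the inverse. We use one value of $c$ throughout, and either choice is allowed. The iteration stops if $g_k=0$, so we consider only infinite sequences.

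As in [10], the initial data are required to satisfy

$$e_0\le\delta,\qquad 0\le\sigma\le\varepsilon,\qquad \|\hat G_0-G(x_0)\|\le\gamma\sigma. \tag{2.5}$$

We say that the R-order is *at least* $t$ if $e_k\le\exp(-c_0t^k)$ for some $c_0>0$ and all large $k$. It is *at most* $t$ if the reverse inequality holds for some $c_0$ and all large $k$.

## 3. BOUNDS ON THE ESTIMATION ERROR

The results of this section hold however the points $x_k$ are chosen. Put $A_k=I-K_ku_k^T$ and

$$\vartheta_k=K_k^Tu_k=\frac{\mu_k+w_k/2}{\mu_k+cw_k},\qquad 0\le\vartheta_k-1\le\min\Big(\frac12,\frac{w_k}{6\mu_k}\Big). \tag{3.1}$$

**Lemma 3.1.** *For every $k\ge0$,*

$$Q_k\succeq A_kP_kA_k^T+\tfrac1{16}w_k(I+K_kK_k^T),\qquad u_k^TQ_ku_k\le\tfrac12w_k, \tag{3.2}$$

$$\|P_{k+1}^{-1/2}A_kP_k^{1/2}\|\le1,\qquad \|P_{k+1}^{-1/2}K_k\|\le4w_k^{-1/2}, \tag{3.3}$$

$$\|P_{k+1}^{-1}A_kP_k\|\le25,\qquad \|P_{k+1}^{-1}K_k\|\le16/w_k. \tag{3.4}$$

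*Proof.* Drop the index, and assume inductively that $P\succeq0$. Substituting $Pu=(\mu+cw)K-\frac12wu$ gives two identities:

$$Q=APA^T+w\big[I-\tfrac12(Ku^T+uK^T)+cKK^T\big]=AP+w\big(I-\tfrac12Ku^T\big).$$

Let $a=\|v\|$ and $b=|K^Tv|$. The quadratic form of the bracket at $v$ is at least $a^2-ab+b^2/3\ge(a^2+b^2)/16$. Also

$$u^TQu=\mu+w-\frac{(\mu+w/2)^2}{\mu+cw}\le\frac w2.$$

This proves (3.2), and (3.3) follows. Finally, (3.2) gives $\|Q^{-1}\|\le16/w$ and $\|Q^{-1}K\|\le16/w$, so the second identity yields (3.4). □

Let $E_k=\hat G_k-G_*$. For $k\ge1$ let $N_k=\|E_kP_k^{-1/2}\|$, so that $\|E_kv\|\le N_k(v^TP_kv)^{1/2}$ for all $v$. Define

$$\bar G_k=\int_0^1G(x_k+\theta s_k)\,d\theta,\qquad \eta_k=(\bar G_k-G_*)u_k.$$

Then $z_k=\bar G_ks_k$, and (2.2) becomes

$$E_{k+1}^T=A_kE_k^T+K_k\eta_k^T. \tag{3.5}$$

In the rest of this section and in Sections 4 and 5 we assume that $\kappa<2\nu$, that $\delta\le\frac12$, and that $D$ contains the closed ball of radius $\delta$ about $x^*$.

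**Lemma 3.2.** *Suppose (2.5) holds, $k\ge1$, and $e_{j+1}\le e_j/4$ for $j<k$. Then*

$$N_k\le\gamma+C\delta^{\nu-\kappa/2},\qquad \|P_k\|\le C(\sigma^2+\delta^\kappa),$$

*where $C$ depends only on $L,\nu,\kappa$.*

*Proof.* For $j<k$ we have $\frac34e_j\le\|s_j\|\le\frac54e_j<1$ and $\|\bar G_j-G_*\|\le Le_j^\nu$. In particular $w_j$ decreases geometrically.

Since $K_0=\vartheta_0u_0$, we have $\|A_0\|\le1$. Insert $E_0=(\hat G_0-G(x_0))+(G(x_0)-G_*)$ in (3.5). Lemma 3.1 then gives

$$N_1\le\gamma+8Le_0^\nu w_0^{-1/2},\qquad N_{j+1}\le N_j+4Le_j^\nu w_j^{-1/2}\quad(j\ge1).$$

Also $\|P_{j+1}\|\le(1+\|s_j\|)(\|P_j\|+w_j)$. Summing geometric series proves both bounds. □

The next lemma shows that the error is smaller still once all eigenvalues of $P_k$ are small. Put $\beta=\min(\nu/\kappa,1)\in(\frac12,1]$. From now on, unless stated otherwise, constants may depend on $n$ and on the sequence, but not on $k$.

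**Lemma 3.3.** *Suppose (2.5) holds and $e_{j+1}\le e_j/4$ for all $j$. Then $\mu_k\to0$, $\|P_{k+1}-P_k\|\to0$, and*

$$N_k\le C^k\|P_k\|^{\beta-1/2},\qquad k\ge1. \tag{3.6}$$

*Proof.* Put $R_k=(\mu_k+cw_k)K_kK_k^T$. Then $P_{k+1}-P_k=\|s_k\|Q_k+w_kI-R_k$, and the first two terms are summable. Taking traces shows that $\sum\operatorname{tr}R_k<\infty$. Since $\mu_k\le u_k^TR_ku_k$, both limits follow.

Let $\Phi_j=A_{k-1}\cdots A_j$, with $\Phi_k=I$. By (3.5),

$$E_k^T=\Phi_1E_1^T+\sum_{j=1}^{k-1}\Phi_{j+1}K_j\eta_j^T.$$

Repeated use of (3.3), and of (3.4), gives

$$\|P_k^{-1/2}\Phi_{j+1}K_j\|\le4w_j^{-1/2},\qquad \|P_k^{-1}\Phi_{j+1}K_j\|\le25^k/w_j.$$

Since $\min(1,y^{1/2})\le y^{\beta-1/2}$ for $y>0$, these combine to

$$\|P_k^{-1/2}\Phi_{j+1}K_j\|\le25^kw_j^{-1/2}\min\big(1,(\|P_k\|/w_j)^{1/2}\big)\le25^kw_j^{-\beta}\|P_k\|^{\beta-1/2}.$$

Moreover $\|\eta_j\|\le Cw_j^\beta$, because $\kappa\beta\le\nu$. For the first term, (3.4) gives

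$$\|P_k^{-1/2}\Phi_1E_1^T\|\le25^k\|P_k\|^{1/2}\|P_1^{-1}E_1^T\|.$$

As $\|P_k\|$ is bounded and $\beta\le1$, adding the terms proves (3.6). □

We shall also use the following fact. If $0\prec X\preceq Y$ and $v\ne0$, then

$$\frac{\det X}{\det Y}\le\frac{v^TXv}{v^TYv}. \tag{3.7}$$

Indeed, the eigenvalues of $Y^{-1}X$ are at most one, and the smallest is at most the right side.

## 4. THE ORDER OF CONVERGENCE

Let $t=t_n(\nu,\kappa)$ be the unique root in $(1,2)$ of

$$t^n(t-1)=\min(\nu,\ \kappa t/2). \tag{4.1}$$

For fixed $\nu$ and $\kappa$, taking logarithms shows that $t=1+(\log n-\log\log n+O(1))/n$.

**Lemma 4.1.** *Under the hypotheses of Lemma 3.3, suppose that $e_{k+1}/e_k\to0$ and*

$$e_{k+1}\le C^k\|P_k\|^{\beta-1/2}(\mu_k+w_k)^{1/2}e_k,\qquad k\ge1. \tag{4.2}$$

*Then the R-order is at least $t_n(\nu,\kappa)$.*

*Proof.* Take $k\ge n$ and set

$$a_k=-\log w_k,\qquad \alpha_k=-\log\|P_k\|,\qquad \Delta_k=-\log\det P_k,\qquad V_k=a_k+\tfrac\kappa2\Delta_k.$$

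By (3.2), $P_k+w_kI\preceq17P_k$. Applying (3.7) to $Q_k\preceq P_k+w_kI$ and $u_k$, we get

$$\det P_{k+1}\le C\,\frac{w_k}{\mu_k+w_k}\det P_k.$$

When this is combined with (4.2), the factor $\mu_k+w_k$ cancels, leaving

$$V_{k+1}\ge V_k+\tfrac\kappa2a_k+\kappa(\beta-\tfrac12)\alpha_k-O(k). \tag{4.3}$$

Order eigenvalues decreasingly. The matrix $P_{k+1}$ dominates $P_k$ minus a matrix of rank one, so interlacing gives $\lambda_i(P_{k+1})\ge\lambda_{i+1}(P_k)$. Also $\lambda_n(P_{k+1})\ge w_k/16$. Hence $\lambda_i(P_k)\ge w_{k-n+i-1}/16$, and therefore

$$-O(1)\le\alpha_k\le a_{k-n}+O(1),\qquad \Delta_k\le\alpha_k+\sum_{i=1}^{n-1}a_{k-i}+O(1). \tag{4.4}$$

Define

$$b_i=\tfrac\kappa2-(t-1)t^{i-1},\qquad \Psi_k=V_k-\sum_{i=1}^nb_ia_{k-i}.$$

Then $tb_i-b_{i+1}=\frac\kappa2(t-1)$ for $i<n$. By (4.1), $tb_n=\kappa\max(t/2-\beta,0)$, so $0\le b_i\le\kappa/2$ for all $i$.

Expand $\Psi_{k+1}-t\Psi_k$. Use (4.3), and bound the term $(t-1)V_k$ by means of (4.4). The terms in $a_k,\dots,a_{k-n+1}$ cancel, and we obtain

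$$\Psi_{k+1}-t\Psi_k\ge\kappa(\beta-t/2)\alpha_k+\kappa\max(t/2-\beta,0)\,a_{k-n}-O(k)\ge-Ck. \tag{4.5}$$

The last step uses the lower bound on $\alpha_k$ if $\beta\ge t/2$, and the upper bound otherwise.

Summing (4.3) gives $\Psi_k\ge\frac\kappa2\sum_{n\le j<k-n}a_j-O(k^2)$. Superlinear convergence implies $a_j/j\to\infty$, so $\Psi_k/k^2\to\infty$. We can thus choose $k_0$ with

$$t^{-k_0}\Psi_{k_0}>C\sum_{j\ge k_0}jt^{-j-1}.$$

By (4.5), $t^{-k}\Psi_k$ then stays above a positive constant for $k\ge k_0$. On the other hand, $\Psi_k\le V_k\le(1+n\kappa/2)a_k+O(1)$, since $a_k$ increases. As $e_k\le\frac43w_k^{1/\kappa}$, the lemma follows. □

We can now prove the main theorem.

**Theorem 4.2.** *Let $g$ satisfy the hypotheses of Section 2, and let $0<\kappa<2\nu$. For each $\gamma\ge0$ and $r\in(0,1)$ there are $\delta,\varepsilon>0$ such that (2.5) implies the following for the algorithm (2.2)-(2.4).*

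*(i) The iteration is well defined, $e_{k+1}\le re_k$ for all $k$, and $\|\hat G_k\|$ and $\|\hat G_k^{-1}\|$ are bounded.*

*(ii) The convergence is Q-superlinear, with R-order at least $t_n(\nu,\kappa)$.*

*The numbers $\delta,\varepsilon$ depend only on $\gamma,r,\kappa,\nu,L,\|G_*^{-1}\|$ and the distance from $x^*$ to the boundary of $D$.*

*Proof.* We may take $r\le\frac14$. Suppose $e_{j+1}\le re_j$ for $j<k$. If $k=0$, then $\|E_0\|\le\gamma\varepsilon+L\delta^\nu$. If $k\ge1$, then $\|E_k\|\le N_k\|P_k\|^{1/2}$, and Lemma 3.2 applies. In either case $\|E_k\|$ can be made as small as we wish, uniformly in $k$, by the choice of $\delta,\varepsilon$. Then $\|\hat G_k^{-1}\|\le2\|G_*^{-1}\|$, and

$$e_{k+1}\le2\|G_*^{-1}\|\,(\|E_k\|+Le_k^\nu)\,e_k\le re_k.$$

This proves (i) by induction.

By (2.4), $g_{k+1}=z_k-\hat G_ks_k=\|s_k\|(\eta_k-E_ku_k)$. Since $e_{k+1}\le C\|g_{k+1}\|$ near $x^*$,

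$$e_{k+1}\le C\,(N_k\mu_k^{1/2}+w_k^\beta)\,e_k,\qquad k\ge1. \tag{4.6}$$

As $N_k$ is bounded and $\mu_k\to0$, the convergence is Q-superlinear. Finally $w_k\le16\|P_k\|$, so (3.6) and (4.6) give (4.2), and Lemma 4.1 applies. □

Three cases deserve mention.

* For $\kappa=\nu=1$, the setting of [10], equation (4.1) reads $t^n=t^{n-1}+\frac12$. Its root exceeds $t_0=2^{1/(n+1)}$, because $t_0^{n-1}(t_0-1)=2(t_0-1)/t_0^2<\frac12$.
* For $\kappa=1$ the theorem applies to every $\nu>\frac12$.
* For $\nu=1$ and $2/\tau_n\le\kappa<2$, the order is at least $\tau_n$.

## 5. SYMMETRIC ESTIMATES AND THE SECANT EQUATION

Now let $g=\nabla f$. In [10] it is proposed to symmetrize $H_k=\hat G_k^{-1}$ and then pass to the nearest matrix satisfying the secant equation. Convergence of this method is left open there.

The norm is not specified in [10], and we take the Frobenius norm. As in their convergence analysis, we use full steps and omit the dog-leg safeguard. Thus the filter (2.2)-(2.3) is kept, and (2.4) is replaced by

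$$x_{k+1}=x_k-\hat H_kg_k. \tag{5.1}$$

Here $H_k^s=\frac12(H_k+H_k^T)$ and $\hat H_0=H_0^s$. For $k\ge1$, $\hat H_k$ is the symmetric matrix nearest to $H_k^s$ with $\hat H_kz_{k-1}=s_{k-1}$. It is given by the rank-two formula of GREENSTADT [5].

**Theorem 5.1.** *Let $g=\nabla f$ satisfy the hypotheses of Section 2, and let $0<\kappa<2\nu$. For each $\gamma\ge0$ and $r\in(0,1)$ there are $\delta,\varepsilon>0$ such that, under (2.5), the iteration (5.1) is well defined and $e_{k+1}\le re_k$ for all $k$.*

*If $G_*$ is positive definite, they can be chosen so that the convergence is also Q-superlinear and, for each integer $\ell\ge1$,*

$$e_{j+2n-1+\ell}\le C_\ell\,e_j^{1+\kappa\ell/2},\qquad j\ge0.$$

*The R-order is then at least $\max_\ell(1+\kappa\ell/2)^{1/(2n-1+\ell)}$, which is at least $1+(\frac12-o(1))\frac{\log n}{n}$.*

*Proof.* Put $H_*=G_*^{-1}$, $F_k=H_k-H_*$, $y_k=z_k/\|z_k\|$ and $\Pi_k=I-y_{k-1}y_{k-1}^T$. The matrix $\bar G_{k-1}^{-1}$ is symmetric and satisfies the secant equation. Hence, for $k\ge1$,

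$$\hat H_k=\bar G_{k-1}^{-1}+\Pi_k(H_k^s-\bar G_{k-1}^{-1})\Pi_k,$$

and so

$$\hat H_k-H_*=\tfrac12\Pi_k(F_k+F_k^T)\Pi_k+O(e_{k-1}^\nu). \tag{5.2}$$

Lemma 3.2 does not depend on the rule for the steps. The induction in Theorem 4.2 therefore applies again, with $r\le\frac14$. It keeps $H_k$ and $\hat H_k$ as close to $H_*$ as we wish, and gives $e_{k+1}\le re_k$. In particular $\|z_k\|$, $\|s_k\|$ and $e_k$ are comparable.

Now let $G_*$ be positive definite. From (5.1) at steps $k$ and $k+1$,

$$T_kz_{k+1}=-(\hat H_kz_k-s_k),\qquad T_k=\hat H_k\hat H_{k+1}^{-1}\bar G_{k+1}^{-1}.$$

The matrix $T_k$ is close to $H_*$, so $v^TT_kv\ge c_0\|v\|^2$ for a fixed $c_0>0$. Also

$$\hat H_kz_k-s_k=(\hat H_k-H_*)z_k+O(e_k^{1+\nu}).$$

Take the inner product of the first relation with $y_{k+1}$ and use (5.2). For $k\ge1$ this gives

$$\begin{aligned}
\frac{e_{k+1}}{e_k}&\le C\big(|y_{k+1}^T\Pi_k(F_k+F_k^T)\Pi_ky_k|+e_{k-1}^\nu\big)\\
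&\le C\big(\|F_ky_{k-1}\|+\|F_ky_k\|+\|F_ky_{k+1}\|+e_{k-1}^\nu\big).
\end{aligned} \tag{5.3}$$

The filter gives no useful bound on $F_k^Ty_k$. In (5.3) that term has been traded for $F_k$ applied to the *next* direction.

Since $F_k=-H_kE_kH_*$ and $N_k$ is bounded,

$$\|F_ky_i\|\le C\big((u_i^TP_ku_i)^{1/2}+e_i^\nu\big).$$

Moreover $u_{k-1}^TP_ku_{k-1}\le w_{k-1}$ by (3.2), and $e_{k-1}^{2\nu}\le Cw_{k-1}$. Therefore

$$(e_{k+1}/e_k)^2\le C\big(u_k^TP_ku_k+u_{k+1}^TP_ku_{k+1}+w_{k-1}\big). \tag{5.4}$$

By Lemma 3.3 the right side tends to zero, which is Q-superlinear convergence.

Fix $j$. Put $w=w_j$ and $M_k=P_k+wI$ for $k>j$. Then

$$wI\preceq M_k\preceq CI,\qquad M_{k+1}\preceq3M_k,\qquad u_{k-1}^TM_ku_{k-1}\le2w.$$

Hence $w^n\le\det M_k\le Cw$. Also $v^TM_{k+2}v\le6w$ for both $v=u_k$ and $v=u_{k+1}$. Applying (3.7) to $M_{k+2}\preceq9M_k$ and these two vectors turns (5.4) into

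$$(e_{k+1}/e_k)^2\le Cw\,\frac{\det M_k}{\det M_{k+2}}.$$

Multiply these inequalities for $k=j+1,\dots,j+m$, where $m=2n-2+\ell$. The determinants telescope, and

$$(e_{j+m+1}/e_{j+1})^2\le C^mw^{m+2-2n}=C^mw^\ell,$$

with $C$ independent of $j$. This is the stated inequality, and the order follows by iterating it. For the asymptotic bound take $\ell=\lceil n/\log n\rceil$. □

The full order of Theorem 4.2 is recovered if the projection is made in the metric of the filter. This is a weighted secant problem, of the kind studied in [4]. Let $B_0=\frac12(\hat G_0+\hat G_0^T)$. For $k\ge1$ let $B_k$ minimize $\|(X-\hat G_k)P_k^{-1/2}\|_F$ over symmetric $X$ with $Xs_{k-1}=z_{k-1}$.

**Corollary 5.2.** *If $g=\nabla f$, then Theorem 4.2 holds for the steps $s_k=-B_k^{-1}g_k$, with $\delta,\varepsilon$ now also depending on $n$.*

*Proof.* Comparison with the feasible matrix $\bar G_{k-1}$ gives

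$$\|(B_k-G_*)P_k^{-1/2}\|\le2\sqrt n\,N_k+4\sqrt n\,Le_{k-1}^\nu w_{k-1}^{-1/2}.$$

The last term is $O(\delta^{\nu-\kappa/2})$. It is also $O(\|P_k\|^{\beta-1/2})$, since $w_{k-1}\le16\|P_k\|$. So the left side obeys, up to constants, the bounds on $N_k$ in Lemmas 3.2 and 3.3. The proof of Theorem 4.2 now applies with $B_k-G_*$ in place of $E_k$. □

## 6. SHARPNESS OF THE ORDER AND OF THE SMOOTHNESS CONDITION

We return to the algorithm (2.2)-(2.4). All our examples are strongly convex minimization problems with $x^*=0$ and $G_*=I$. They rest on a standard interpolation by disjoint bumps, used similarly for BFGS by LIU-LI-WEN [9].

**Lemma 6.1.** *Let $x_j\ne0$, $\|x_{j+1}\|\le\frac12\|x_j\|$ and $\|g_j-x_j\|\le\Lambda\|x_j\|^{1+\nu}$ for all $j\ge0$. Then there is $f\in C^2(\mathbb R^n)$ with $\nabla f(x_j)=g_j$, $\nabla f(0)=0$ and $\nabla^2f(0)=I$. Its Hessian is $\nu$-Hölder with constant $C\Lambda$, and $\|\nabla^2f-I\|\le C\Lambda\|x_0\|^\nu$, where $C$ is absolute.*

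*Proof.* Let $\chi$ be a fixed smooth radial cutoff, supported in the unit ball and equal to one near $0$. Put

$$f(x)=\tfrac12\|x\|^2+\sum_j\chi\big(4(x-x_j)/\|x_j\|\big)\,(g_j-x_j)^T(x-x_j).$$

For $i\le3$, the $i$th derivative of the $j$th term is $O(\Lambda\|x_j\|^{2+\nu-i})$. So the series converges in $C^2$, and each term has a $\nu$-Hölder Hessian with constant $O(\Lambda)$. The supports are disjoint and avoid $0$, which gives all the claims. □

The steps $s_k$ alone determine $P_k$ and $K_k$. Put $X_k=s_{k+1}K_k^T/\|s_k\|$. If we define $g_k=-\hat G_ks_k$, then the update (2.2) is equivalent to

$$\hat G_k=\hat G_{k+1}(I+X_k), \tag{6.1}$$

and in that case

$$z_k=\hat G_{k+1}s_k-(\vartheta_k-1)g_{k+1}. \tag{6.2}$$

Below, $v_1,\dots,v_n$ are the coordinate vectors and $h>0$ is sufficiently small.

**Proposition 6.2.** *Let $\nu\le\kappa$, and let $\tau>1$ solve $\tau^n(\tau-1)=\nu$. There is $L$ with the following property. For all $\gamma,\sigma,\delta>0$, some strongly convex $f$ satisfying (2.1), with initial data satisfying (2.5), yields R-order at most $\tau$.*

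*Proof.* Let $u_k$ run cyclically through $v_1,\dots,v_n$. Set

$$h_k=h^{\tau^k},\qquad s_k=h_ku_k,\qquad x_k=-\sum_{j\ge k}s_j.$$

Then $P_k$ is diagonal and $K_k=\vartheta_ku_k$. Define $\hat G_k=\lim_m(I+X_m)\cdots(I+X_k)$ and $g_k=-\hat G_ks_k$. Thus (6.1) holds, and $\hat G_k=I+O(h_{k+1}/h_k)$.

We estimate the two terms of (6.2). For $k<j<k+n$ we have $X_ju_k=0$. Hence

$$\hat G_{k+1}u_k=\hat G_{k+n}u_k=u_k+O(h_{k+n+1}/h_{k+n})=u_k+O(h_k^\nu).$$

For $k\ge n$ we have $\mu_k\ge w_{k-n}/16$ and $h_{k+1}=h_kh_{k-n}^\nu$. Since $\nu\le\kappa$, (3.1) gives $(\vartheta_k-1)h_{k+1}=O(h_k^{1+\nu})$. For $k<n$ the same bound holds once $h^{\tau-1}\le\sigma^2$, because $\mu_k\ge\sigma^2$.

So $z_k=s_k+O(h_k^{1+\nu})$, with an absolute constant. Summing gives $g_k=x_k+O(h_k^{1+\nu})$. Lemma 6.1 supplies $f$, the conditions (2.5) hold for small $h$, and $e_k\ge h^{\tau^k}$. □

The order in Theorem 4.2 is therefore exact whenever the minimum in (4.1) equals $\nu$. For $\kappa=\nu=1$ the worst-case order lies between $t_n(1,1)$ and $\tau_n$, and these differ by $O(1/n)$. In the plane it equals the lower value, $t_2(1,1)=(1+\sqrt3)/2$, as we see by letting $\omega\downarrow\frac12$ in the next result.

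**Proposition 6.3.** *Let $n=2$, $\kappa=\nu=1$ and $\frac12<\omega<1$. Then Proposition 6.2 holds with $\tau$ replaced by the positive root of $t^2=t+\omega$.*

*Proof.* Let $b=\frac14\min(\gamma\sigma,1)$. Implied constants may depend on $b,\sigma,\omega$, but not on $h$ or $k$.

We first construct the steps, together with the first row $(v_1+\rho_k)^T$ of $\hat G_k$. Put

$$\xi_{-1}=h,\qquad \xi_0=h^2,\qquad \zeta_k=|\xi_k|^\omega,\qquad p_k=v_1+\zeta_kv_2,\qquad \rho_0=b(v_2-\zeta_{-1}v_1).$$

Let $s_k$ be the multiple of $p_k$ with $(v_1+\rho_k)^Ts_k=-\xi_k$, and set

$$\xi_{k+1}=\xi_k+v_1^Ts_k=-\rho_k^Ts_k,\qquad \rho_{k+1}=A_k\rho_k.$$

We claim that

$$\|\rho_k-\rho_0\|\le b/4,\qquad |\rho_k^Tp_{k-1}|\le b\zeta_{k-1}/8,\qquad \zeta_k\le\zeta_{k-1}/4. \tag{6.3}$$

This is clear for $k=0$. If it holds up to $k$, then $\|s_k\|\asymp|\xi_k|$ and $|\rho_k^Tu_k|\asymp\zeta_{k-1}$. Consequently

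$$|\xi_{k+1}|\asymp|\xi_k|\,|\xi_{k-1}|^\omega. \tag{6.4}$$

The matrices $P_k$ are bounded, and $\mu_k$ is at least a constant times $|\xi_{k-1}|$. Using $\|P_ku_k\|\le(\|P_k\|\mu_k)^{1/2}$ and (3.1), we get

$$\|K_k\|=O(|\xi_{k-1}|^{-1/2}),\qquad \vartheta_k-1=O(|\xi_k/\xi_{k-1}|).$$

It follows that $\|\rho_{k+1}-\rho_k\|=O(|\xi_{k-1}|^{\omega-1/2})$, and that

$$\rho_{k+1}^Tu_k=(1-\vartheta_k)\rho_k^Tu_k=O\big(\zeta_k|\xi_k/\xi_{k-1}|^{1-\omega}\big).$$

For small $h$, these estimates and (6.4) give (6.3) at $k+1$.

Next, $\|X_k\|=O(|\xi_{k-1}|^{\omega-1/2})$, so $\sum\|X_k\|\le\frac12$. Define the second row of $\hat G_k$ by

$$q_k^T=v_2^T\lim_m(I+X_m)\cdots(I+X_k).$$

Put $x_k=-\sum_{j\ge k}s_j$ and $g_k=-\hat G_ks_k$. Both rows satisfy (6.1), and $v_1^Tg_k=\xi_k=v_1^Tx_k$.

Write $\pi_k=q_k-v_2$. Then

$$\|\pi_k\|\le\sum_{j\ge k}\|X_j\|\,(\zeta_{j+1}+\|\pi_{j+1}\|).$$

Taking suprema over tails gives $\|\pi_k\|\le\zeta_{k+1}$, and so $|q_k^Tu_k|\le2\zeta_k$. Since $u_k=\pm u_{k+1}+O(\zeta_k)$, we also have $K_{k+1}^Tu_k=O(1)$. Therefore

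$$\pi_{k+1}^Tu_k=\pi_{k+2}^Tu_k+q_{k+2}^TX_{k+1}u_k=O(\zeta_{k+3}+\zeta_k\zeta_{k+2})=O(|\xi_k|^{2\omega}).$$

Here we used $|\xi_{k+3}|=O(|\xi_k|^{1+2\omega})$, which follows from (6.4). Similarly,

$$(\vartheta_k-1)\,v_2^Tg_{k+1}/\|s_k\|=O\big(|\xi_k|\,|\xi_{k-1}|^{2\omega-1}\big).$$

The first component of $z_k-s_k$ is zero, and $2\omega>1$. So (6.2) gives $\|z_k-s_k\|\le\|s_k\|^2$ for small $h$. Summing and applying Lemma 6.1 gives $f$. The matrices $\hat G_k$ are nonsingular and (2.5) holds. The bound on the order follows from (6.4). □

Finally, the condition $\kappa<2\nu$ cannot be relaxed, except possibly to equality.

**Proposition 6.4.** *Let $n\ge2$ and $\nu<\kappa/2$. There is a strongly convex $f$ with a $\nu$-Hölder Hessian such that, for all $\gamma,\delta,\varepsilon>0$, some initial data satisfying (2.5) lead to $g_2\ne0$ and a singular $\hat G_2$.*

*Proof.* Fix $\sigma\in(0,\frac12)$ and put $a=\sigma^2$. Implied constants may depend on $\sigma$. Take

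$$\hat G_0=(1+a)I,\qquad s_0=hv_1,\qquad s_1=ah(v_1+h^{\kappa/2}v_2).$$

Define $\hat G_1$ by (6.1), and put $g_j=-\hat G_js_j$ for $j=0,1$. Since $X_0s_1=a\vartheta_0s_1$ and $\vartheta_0=1+O(h^\kappa)$,

$$g_1=-\frac{1+a}{1+a\vartheta_0}\,s_1=-s_1+O(h^{1+\kappa}).$$

The matrix $P_1$ is diagonal. Its first entry is at most $h^\kappa$, and its second is at least $\sigma^2$. Hence $\mu_1+cw_1=O(h^\kappa)$ and $1/\|K_1\|=O(h^{\kappa/2})$. Set

$$g_2=-\|s_1\|\,\hat G_1K_1/\|K_1\|^2=O(h^{1+\kappa/2}).$$

Then $g_2\ne0$, and (2.2) gives the singular matrix $\hat G_2=\hat G_1(I-K_1K_1^T/\|K_1\|^2)$.

Put $x_2=g_2$, $x_1=x_2-s_1$ and $x_0=x_1-s_0$. For $j=0,1$ we have $\|x_j\|\asymp h$ and $g_j-x_j=O(h^{1+\kappa/2})$. Since $\nu<\kappa/2$, all three points satisfy $\|g_j-x_j\|\le\|x_j\|^{1+\nu}$ for small $h$.

Carry out this construction for $\sigma_i=1/i$, $i\ge3$. Choose $h_i$ so small that $h_i^\nu\le\sigma_i^2$ and that the triples, listed in succession, satisfy Lemma 6.1. This gives a single function $f$, which is strongly convex if $h_3$ is small. For the $i$th triple, $\|\hat G_0-G(x_0)\|\le C\sigma_i^2$ with $C$ absolute. So (2.5) holds for all large $i$. □

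Three questions remain. We have not treated the borderline case $\nu=\kappa/2$. For $n\ge3$ we have determined the worst-case order of the original filter only to within $O(1/n)$. We do not know whether the factor $\frac12$ in Theorem 5.1 is necessary.
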